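\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Minimax Estimation of an Order Book Dependent Hawkes Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes intensity multiplied by a nonnegative linear function of $K$
covariates is estimated from one trajectory of length $T$. The known bound
on the mean square error of least squares is of order $\sqrt{\ln(1+K)/T}$,
under weak exogeneity of the covariates and stationarity. Both conditions
are removed, and the minimax rate over all bounded predictable covariates
is determined up to constants. It is $(K/T)\ln^{2}(e+T/K^{2})$ for
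$3\le K\le\sqrt{T}$ and $\sqrt{\ln(eK/\sqrt{T})/T}$ for larger $K$, and
least squares attains it. The squared logarithm is a cost of feedback from
the events to the covariates, and no estimator avoids it. The exact
dependence on the number of active covariates and on the $\ell_{1}$ norm of
the coefficients is also obtained, together with an estimator that adapts
to the former. No eigenvalue or mixing condition is used.
\end{abstract}

\section{Introduction}

This paper determines how accurately the intensity of an order book
dependent Hawkes process can be estimated from a single trajectory. The
model is due to Mucciante and Sancetta (2023), MS23 henceforth. It lets
trades excite further trades, and it scales the resulting intensity by a
function of many order book variables. These variables are often collinear,
and they react to the trades that they are meant to predict. A theory of
estimation should therefore ask as little of them as possible.

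The model is as follows. A counting process $N$ has intensity
\begin{equation}
\lambda_{0}(t)=h_{0}(t)g_{0}(t),\qquad g_{0}(t)=X(t)'b_{0},\label{EQ_model}
\end{equation}
where $X$ is a predictable process with values in $[0,1]^{K}$, the entries
of $b_{0}$ are nonnegative and sum to at most $B$, and $h_{0}=h_{\psi_{0}}$
belongs to the family
\begin{equation}
h_{\psi}(t)=c+\int_{(-\infty,t)}\sum_{l=1}^{L}d_{l}e^{-a_{l}(t-v)}dN(v),
\qquad\psi=(c,d,a).\label{EQ_h}
\end{equation}
Both $\psi_{0}$ and $b_{0}$ are unknown. Write
$\|f\|_{T}^{2}=T^{-1}\int_{0}^{T}f^{2}d\mu$, with $\mu$ the Lebesgue
measure. Theorem 2 in MS23 says that the least squares estimator
$(\tilde{h},\tilde{g})$ satisfies
\begin{equation}
\|\tilde{h}\tilde{g}-\lambda_{0}\|_{T}^{2}
=O_{P}\left(B\sqrt{\frac{\ln(1+K)}{T}}\right).\label{EQ_old}
\end{equation}
It assumes that $B\sum_{l}d_{0,l}/a_{0,l}<1$. It also assumes weak
exogeneity: $g_{0}$ must be a function of a stationary ergodic latent
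process and of the past of $N$, nondecreasing in the latter.

We improve on (\ref{EQ_old}) in three ways. First, for the same estimator,
fixed $B$, and with no exogeneity or stationarity condition, we show that
\begin{equation}
\E\|\tilde{h}\tilde{g}-\lambda_{0}\|_{T}^{2}\lesssim
\begin{cases}
\dfrac{K}{T}\ln^{2}\left(e+\dfrac{T}{K^{2}}\right) & \text{if }K\le\sqrt{T},\\[3mm]
\sqrt{\dfrac{1}{T}\ln\left(\dfrac{eK}{\sqrt{T}}\right)} & \text{if }K>\sqrt{T}.
\end{cases}\label{EQ_new}
\end{equation}
This is of smaller order than (\ref{EQ_old}) whenever $K\le T^{1/2+o(1)}$.
The gain is a power of $T$ when $K\le T^{1/2-\epsilon}$. To give a sense of
scale, the application in MS23 has $K=168$, and all the event counts
reported there exceed $K^{2}$.

Second, we prove a matching lower bound within the point process model, so
that (\ref{EQ_new}) is the minimax rate, logarithms included. The rate
differs from the regression rate $K/T$ by two logarithmic factors. One
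arises because a covariate can imitate the best current forecast of
$g_{0}$. The other arises because the covariates can be informative only
during bursts of self excitation, when the noise is largest.

Third, we obtain the minimax rate as a function of the sparsity of $b_{0}$
and of $B$. If only $s$ covariates are active, the error is at most of order
$s\ln(T)\ln(KT)/T$, whatever the collinearity, and $s$ need not be known.
Moreover, stability only requires a bound on $g_{0}$. When that bound is
imposed in the estimation, $B$ may diverge, and the error is at most of
order $\sqrt{B\ln(eK)/T}$. Hence, $B$ enters through its square root.

\subsection{Further Remarks on the Literature}

We know of no sharper bound than (\ref{EQ_old}) for this model. Sancetta
(2018) studies a related additive specification with many covariates.
Mucciante and Sancetta (2022) treat nonnegative least squares when $h_{0}$
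is constant and the covariates are linearly independent. Hansen et al.
(2015) obtain oracle inequalities for the Lasso in linear intensity models,
under a lower bound on the Gram matrix. Poignard and Potiron (2026) prove a
central limit theorem for least squares in a Hawkes model of fixed dimension
with known decay rates.

In regression with fixed or i.i.d. design and sample size $T$, the optimal
rate over a simplex is $K/T$ for $K\le\sqrt{T}$, and it is the second line
of (\ref{EQ_new}) otherwise (Tsybakov, 2003). Least squares attains it
(Lecu\'{e}, 2013, Bellec, 2019). Sparse versions are in Rigollet and
Tsybakov (2011) and Wang et al. (2014). Like that literature, we discretize
the simplex by Maurey's sampling argument (Pisier, 1981). Gerchinovitz and
Yu (2014) combine that argument with clipping in online regression with
bounded responses. Their regret bound has one logarithm in the low
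dimensional regime, and is linear in the $\ell_{1}$ radius in the high
dimensional one. Our reduction to a martingale minus a quadratic term is the
offset method of Liang et al. (2015). The additional problem here is that the
intensity is unbounded. Replacing it by its maximum over the sample would
lose logarithms when $K$ is near or above $\sqrt{T}$. We instead use a
different discretization at each level of excitation.

Logarithmic terms in regression with adaptively generated covariates go back
to Lai and Wei (1982). Khamaru et al. (2021) and Lattimore (2023) show that a
logarithmic loss is unavoidable in Gaussian linear models. The idea of
letting one covariate follow a running estimate of the other coefficients
comes from that line of work. We combine it with a coding argument and with
the clustering of the Hawkes process. Clustering produces the second
logarithm, which has no counterpart when the noise variance is constant.

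\subsection{Outline of the Paper}

Section \ref{Section_model} gives the conditions and compares them with
those in MS23. Section \ref{Section_estimation} defines the estimators and
the rate. Section \ref{Section_results} contains the upper bound (Theorem
\ref{Theorem_upper}), the lower bound (Theorem \ref{Theorem_lower}) and two
complements. All proofs are in the Appendix.

\section{The Model\label{Section_model}}

We fix an integer $L\ge1$, a parameter set $\Psi$, and constants $G>0$ and
$\rho\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive
constants that depend only on these four objects. In particular, the
constants do not depend on $T$, $K$, $B$, the sparsity, or the law of the
covariates. We suppose throughout that $T\ge\max\{3,\ln(eK)\}$.

\subsection{Regularity Conditions}

For a vector $b$, let $|b|_{1}$ and $|b|_{2}$ be the usual norms and
$|b|_{0}$ the number of nonzero entries. The point process $N$ is simple,
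locally finite and adapted to a filtration $(\mathcal{F}_{t})$, which may
contain information other than the past of $N$.

\begin{condition}\label{Condition_h}(Set $\mathcal{H}$) The set
$\Psi\subset(0,\infty)\times[0,\infty)^{L}\times(0,\infty)^{L}$ is compact,
and $\mathcal{H}=\{h_{\psi}:\psi\in\Psi\}$. The true value $\psi_{0}$ is in
$\Psi$, with $d_{0,1}=1$ and $G\sum_{l=1}^{L}d_{0,l}/a_{0,l}\le\rho$.
\end{condition}

\begin{condition}\label{Condition_g}(Sets $\mathcal{G}_{s}$) The process $X$
is adapted, left continuous and $[0,1]^{K}$ valued, and $B\ge G$. For
$s=1,\dots,K$,
\[
\mathcal{G}_{s}=\Big\{X'b:\ b\in[0,G]^{K},\ |b|_{1}\le B,\ |b|_{0}\le s,\
\sup_{0<t\le T}X(t)'b\le G\Big\}.
\]
\end{condition}

\begin{condition}\label{Condition_true}(True Model) For some nonrandom
$t_{0}\in[-\infty,0]$, $N$ has no points in $(-\infty,t_{0}]$ and has
intensity $\lambda_{0}=h_{0}g_{0}$ on $(t_{0},T]$, where $g_{0}$ is
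predictable with values in $[0,G]$. Almost surely, the restriction of
$g_{0}$ to $(0,T]$ is in $\mathcal{G}_{K}$, and
$\int_{(-\infty,0]}e^{\epsilon t}dN(t)<\infty$ for all $\epsilon>0$.
\end{condition}

These three conditions are called the Regularity Conditions. We write
$\underline{c},\bar{c}$ and $\underline{a},\bar{a}$ for the smallest and
largest values that $c$ and the $a_{l}$ take on $\Psi$.

\subsection{Remarks on Regularity Conditions}

\paragraph{Condition \ref{Condition_h}.}

Stability is stated in terms of the bound $G$ on $g_{0}$. It is only asked of
the true parameter. We do not need $\psi_{0}$ to be identified, so $L$ may be
larger than necessary.

\paragraph{Condition \ref{Condition_g}.}

When $B=G$, the constraints $b_{j}\le G$ and $X'b\le G$ hold automatically,
and $\mathcal{G}_{K}$ is the set used in MS23. Taking $B>G$ is useful when
few covariates are nonzero at any one time. For instance, if $X$ is the
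one-hot encoding of a variable into $K$ bins, then $X'b\le\max_{j}b_{j}$,
while $|b|_{1}$ can be $K$ times as large. The dependence of $X$ on past
events is unrestricted. Hence, a trade is allowed to change the book in a
way that discourages further trades.

\paragraph{Condition \ref{Condition_true}.}

The choice $t_{0}=0$ gives the process started from an empty past. The
choice $t_{0}=-\infty$ covers any stationary version with finite mean
intensity, because the integral in the condition then has finite mean. In
this case, as in MS23, the past that enters (\ref{EQ_h}) is treated as
known. Therefore, the conditions of MS23 imply ours with $G=B$.

\section{Estimation\label{Section_estimation}}

We use the quadratic contrast of MS23,
\[
Q_{T}(h,g)=-\frac{2}{T}\int_{0}^{T}hg\,dN+\frac{1}{T}\int_{0}^{T}(hg)^{2}d\mu,
\]
where integrals are over $(0,T]$. Let $(\tilde{h}_{s},\tilde{g}_{s})$ be a
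measurable minimizer of $Q_{T}$ over $\mathcal{H}\times\mathcal{G}_{s}$. For
$s=K$ and $B=G$ this is the estimator in (\ref{EQ_old}). For $s=K$ and any
$B$, all the constraints on $b$ are linear.

To describe the rate, set $A=B/G$ and, for $k=1,\dots,K$,
\[
A_{k}=\min\{A,k\},\qquad D_{k}=k\ln\frac{eK}{k},\qquad
x_{k}=\frac{A_{k}T}{kD_{k}},\qquad\ell_{k}=\ln(e+x_{k}).
\]
Here, $D_{k}$ is the cost of locating $k$ active covariates, and $x_{k}$
compares the information in the sample with that cost. Since $x_{1}\ge1$, we
can define
\begin{equation}
r_{s}=\frac{\ell_{k}(D_{k}+k\ell_{k})}{T},\qquad\text{where }
k=k(s)=\max\{j\le s:x_{j}\ge1\}.\label{EQ_rate}
\end{equation}

\subsection{Choice of $s$}

The sparsity can be selected by a penalty. Let
$\alpha=\underline{a}(1-\rho)/2$ and $\theta=(1-\rho)^{2}/32$, and define
\begin{equation}
U(t)=1+\int_{(-\infty,t)}e^{-\alpha(t-v)}dN(v),\qquad
\Xi=\frac{1}{T}\int_{0}^{T}e^{\theta U}(d\mu+dN).\label{EQ_U}
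\end{equation}
The process $U$ measures recent activity, and the statistic $\Xi\ge1$
measures how clustered the sample is. Neither involves the unknown
parameters. For a constant $\Gamma$, let $(\hat{s},\hat{h},\hat{g})$ be a
measurable minimizer of
\begin{equation}
Q_{T}(h,g)+\Gamma\Xi r_{s}\qquad\text{over }1\le s\le K,\ h\in\mathcal{H},\
g\in\mathcal{G}_{s}.\label{EQ_penalized}
\end{equation}
Like (\ref{EQ_old}), our results concern global minimizers. A sparsity
constraint makes the minimization combinatorial, and we make no claim about
its computational cost.

\section{Convergence Results\label{Section_results}}

We begin with the upper bound, which holds in finite samples.

\begin{theorem}\label{Theorem_upper}Suppose that the Regularity Conditions
hold and that $g_{0}\in\mathcal{G}_{s}$ almost surely. Then,
\begin{enumerate}
\item $\E\|\tilde{h}_{s}\tilde{g}_{s}-\lambda_{0}\|_{T}^{2}\lesssim r_{s}$;
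\item there is $\Gamma_{0}\ge1$, depending only on $(L,\Psi,G,\rho)$, such
that for $\Gamma\ge\Gamma_{0}$ the estimator in (\ref{EQ_penalized})
satisfies $\E\|\hat{h}\hat{g}-\lambda_{0}\|_{T}^{2}\lesssim\Gamma r_{s}$.
\end{enumerate}
\end{theorem}

The rate simplifies in the cases of main interest.

\begin{corollary}\label{Corollary_rates}The rate in Theorem
\ref{Theorem_upper} has the following properties.
\begin{enumerate}
\item If $B=G$, then $r_{K}$ is of the same order as the right hand side of
(\ref{EQ_new}).
\item For all $s$ and $B$, $r_{s}\lesssim\sqrt{B\ln(eK)/T}$ and
$r_{s}\lesssim s\ln(T)\ln(KT)/T$.
\item If $B\ge GK$ and $K\le T$, then $r_{K}\asymp(K/T)\ln^{2}(e+T/K)$.
\end{enumerate}
\end{corollary}

Points 1 and 2 show that Theorem \ref{Theorem_upper} contains
(\ref{EQ_old}). In Point 3 the $\ell_{1}$ constraint never binds. Least
squares is then consistent as soon as $K/T\rightarrow0$.

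\subsection{Optimality of the Rate}

The next result shows that $r_{s}$ cannot be improved. By an estimator we
mean any measurable function of the sample with values in $L_{2}(0,T]$. It
may use knowledge of $h_{0}$ and of the rule that generates the covariates.

\begin{theorem}\label{Theorem_lower}There are positive constants $T_{*}$ and
$c_{*}$, depending only on $(L,\Psi,G,\rho)$, for which the following holds.
Let $T\ge T_{*}$, $K\ge3$, $2\le s\le K$ and $B\ge G$, and let $\psi_{0}$
satisfy Condition \ref{Condition_h}. Then, there are a covariate process
$X$, given by a fixed function of the past of $N$, and a finite set
$\mathcal{B}$ of coefficient vectors such that
\begin{enumerate}
\item for each $b\in\mathcal{B}$, the law $P_{b}$ of the process with empty
past and intensity $h_{0}X'b$ satisfies the Regularity Conditions, with
$X'b\in\mathcal{G}_{s}$;
\item every estimator $\hat{\lambda}$ satisfies
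$\max_{b\in\mathcal{B}}P_{b}\big(\|\hat{\lambda}-h_{0}X'b\|_{T}^{2}\ge
c_{*}r_{s}\big)\ge1/4$.
\end{enumerate}
\end{theorem}

Hence, in this range of $(T,K,s,B)$,
\[
\inf_{\hat{\lambda}}\,\sup\,\E\|\hat{\lambda}-\lambda_{0}\|_{T}^{2}\asymp r_{s},
\]
where the supremum is over all laws of $(N,X)$ that satisfy the Regularity
Conditions with $g_{0}\in\mathcal{G}_{s}$. The estimator in
(\ref{EQ_penalized}) attains this rate for all such $s$ at once.

Optimality refers to this class of laws. The covariates in Theorem
\ref{Theorem_lower} depend on $T$, and we do not claim that they are weakly
exogenous in the sense of MS23. Their dependence on past events matters. If
it is removed, with $h_{0}$ still known, both logarithms disappear from the
first line of (\ref{EQ_new}).

\begin{theorem}\label{Theorem_deterministic}Suppose that the Regularity
Conditions hold and that $X$ is nonrandom. If $\tilde{g}$ minimizes
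$Q_{T}(h_{0},\cdot)$ over $\mathcal{G}_{K}$, then
$\E\|h_{0}\tilde{g}-\lambda_{0}\|_{T}^{2}\lesssim K/T$.
\end{theorem}

\subsection{Estimation Using the Surrogate Loss}

For large datasets, MS23 update $g$ for a given $h$ by minimizing
\[
R_{T}(g;h)=-\frac{2}{T}\int_{0}^{T}\frac{g}{h}\,dN+\frac{1}{T}\int_{0}^{T}g^{2}d\mu.
\]
Let $\hat{g}^{h}$ be a minimizer over $\mathcal{G}_{s}$. The following
replaces the rate in Point 3 of their Theorem 3 by $r_{s}$. It is uniform in
$h$, so $h$ may be estimated from the same sample.

\begin{theorem}\label{Theorem_surrogate}Under the conditions of Theorem
\ref{Theorem_upper}, there is a random variable $\epsilon_{T}\ge0$ with
$\E\epsilon_{T}\lesssim r_{s}$ such that, almost surely, for all
$h\in\mathcal{H}$,
\[
\|\hat{g}^{h}-g_{0}\|_{T}^{2}\le8\underline{c}^{-2}\|(h-h_{0})g_{0}\|_{T}^{2}+\epsilon_{T}.
\]
\end{theorem}

\section{Conclusion}

This paper derived the minimax rate for the intensity of an order book
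dependent Hawkes process, as a function of the sample length, the number of
covariates, the sparsity and the $\ell_{1}$ norm of the coefficients. Least
squares attains the rate without stationarity, exogeneity or eigenvalue
conditions. With few covariates, arbitrary feedback from trades to the order
book costs a squared logarithm relative to regression. With more than
$\sqrt{T}$ covariates and $B=G$, it only affects the constants. Our constants
deteriorate as $\rho\rightarrow1$, and the sharp dependence on $\rho$ is not
addressed here.

\newpage

\part*{Appendix}

\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs}

Write $dM=dN-\lambda_{0}d\mu$. We use one standard inequality repeatedly. If
$N$ has intensity $\lambda$ on a bounded interval and $\phi$ is bounded and
predictable, then, integrating over that interval,
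\begin{equation}
\E\exp\left\{\int\phi\,dN-\int(e^{\phi}-1)\lambda\,d\mu\right\}\le1.\label{EQ_super}
\end{equation}
This holds because the exponential is the terminal value of a nonnegative
local martingale that starts at one (Br\'{e}maud, 1981, Ch.~VI, T2).

When $s$ is fixed we write $k=k(s)$, $D=D_{k}$, $x=x_{k}$ and
$\ell=\ell_{k}$. We have $1\le k\le D$, $1\le x\le T$ and $\ell\ge1$. Since
$T=xkD/A_{k}\le xD^{2}$, we have $\ln T\le\ell+2\ln D$. Also
$\ln K\le D/k+\ln k$. Using $\ln y\le\sqrt{y}$, we deduce that
\begin{equation}
\sqrt{k}\,\ln(TK)\le k\ell+4D.\label{EQ_logs}
\end{equation}
In particular, $\ln T\lesssim D+k\ell\le Tr_{s}$. If $k<s$, then
$x_{k+1}<1$. Since $A_{k}\le A_{k+1}$ and $(k+1)D_{k+1}\le4kD_{k}$, it follows
that
\begin{equation}
x<4\qquad\text{whenever }k<s.\label{EQ_four}
\end{equation}

We prove the results in the order in which they were stated.

\subsection{Proof of Theorem \ref{Theorem_upper}}

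We start with the tail of $U$. Exponential moments are well known for linear
Hawkes processes (Hansen et al., 2015, Roueff and von Sachs, 2019). The
following direct argument only uses $\lambda_{0}\le Gh_{0}$.

\begin{lemma}\label{Lemma_moments}Under the Regularity Conditions,
$\sup_{0<t\le T}\E e^{2\theta U(t)}\lesssim1$ and $\E\Xi\lesssim1$.
\end{lemma}

\begin{proof}Let $\eta=(1-\rho)/4$, so that $2\theta=\eta^{2}$. Since
$a_{0,l}-\alpha\ge a_{0,l}(1+\rho)/2$,
\[
G\sum_{l=1}^{L}\frac{d_{0,l}}{a_{0,l}-\alpha}\le\frac{2\rho}{1+\rho}\le1-2\eta.
\]
Fix $t$ and put $\phi(v)=\eta e^{-\alpha(t-v)}1_{\{v<t\}}$. Then,
$V:=\int\phi\,dN=\eta(U(t)-1)$ is finite almost surely, and
$e^{\phi}-1\le(1+\eta)\phi$. For an event at time $y<t$, we have
$\int_{y}^{t}\phi(v)e^{-a_{0,l}(v-y)}dv\le\phi(y)/(a_{0,l}-\alpha)$. Hence,
for any finite $t_{1}\in[t_{0},0]$,
\[
\int_{t_{1}}^{t}(e^{\phi}-1)\lambda_{0}d\mu
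\le(1+\eta)\left[\frac{G\bar{c}\eta}{\alpha}+(1-2\eta)V\right]
\le\frac{G\bar{c}}{\alpha}+(1-\eta)V.
\]
By (\ref{EQ_super}),
$\E\exp\{\int_{(t_{1},t)}\phi\,dN-(1-\eta)V\}\le e^{G\bar{c}/\alpha}$. Take
$t_{1}=t_{0}$ if $t_{0}$ is finite. Otherwise, let $t_{1}\downarrow-\infty$
and use monotone convergence. In both cases
$\E e^{\eta V}\le e^{G\bar{c}/\alpha}$, which is the first claim. The process
$U$ is predictable and $\lambda_{0}\lesssim U$. Therefore,
$\E\Xi=T^{-1}\int_{0}^{T}\E[e^{\theta U}(1+\lambda_{0})]d\mu\lesssim1$.
\end{proof}

\medskip

The next two lemmas are stated so that they also apply to the surrogate
loss. Let $w_{\psi}\ge0$ and $z_{\psi}$, $\psi\in\Psi$, be predictable
processes such that, on $(0,T]$ and for all $\psi,\tilde{\psi}\in\Psi$,
\begin{equation}
w_{\psi}+|z_{\psi}|\lesssim U,\qquad
|w_{\psi}-w_{\tilde{\psi}}|+|z_{\psi}-z_{\tilde{\psi}}|\lesssim U|\psi-\tilde{\psi}|_{1}.
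\label{EQ_envelope}
\end{equation}
The choice $w_{\psi}=h_{\psi}$, $z_{\psi}=\lambda_{0}$ satisfies
(\ref{EQ_envelope}) by the mean value theorem, because
$(1+v)e^{-\underline{a}v}\lesssim e^{-\alpha v}$ for $v\ge0$. For a
predictable set $I\subseteq(0,T]$, define
\[
Z_{I}(f)=4\int_{I}f\,dM-\int_{I}f^{2}d\mu,\qquad
S_{s}(I)=\sup_{\psi\in\Psi,\,g\in\mathcal{G}_{s}}Z_{I}(w_{\psi}g-z_{\psi}),
\]
and $W(I)=\int_{I}U^{2}(d\mu+dN)$. All these integrals are pathwise. The map
$S_{s}$ is subadditive over disjoint sets. Since
$|w_{\psi}g-z_{\psi}|\lesssim U$ and $\lambda_{0}\lesssim U$, we have the
crude bound
\begin{equation}
S_{s}(I)\lesssim W(I)\lesssim T\Xi.\label{EQ_crude}
\end{equation}

For an integer $m\ge1$, let $\mathcal{B}_{s,m}$ be the set of vectors $b$
with $|b|_{0}\le s$ and $|b|_{1}\le GA_{s}$ whose entries are nonnegative
integer multiples of $GA_{s}/m$. Its cardinality is at most $\binom{K+m}{m}$,
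and also at most $\binom{K}{s}\binom{s+m}{s}$. Hence,
$H(s,m):=\ln|\mathcal{B}_{s,m}|$ satisfies
\begin{equation}
H(s,m)\le\min\left\{m\ln\left(e+\frac{eK}{m}\right),\
D_{s}+s\ln\left(e+\frac{em}{s}\right)\right\}.\label{EQ_entropy}
\end{equation}
We first control $S_{s}$ on a set where the excitation is bounded.

\begin{lemma}\label{Lemma_layer}Suppose that the Regularity Conditions and
(\ref{EQ_envelope}) hold. Let $u\ge1$ be a constant and $I$ a predictable set
on which $U\le u$. For each $s$ and $m$, there is a random variable
$\zeta\ge0$ with $\E\zeta\lesssim u/K^{2}$ such that
\[
S_{s}(I)\lesssim u\,[H(s,m)+\ln(TK)]+\left(\frac{A_{s}}{m}+\frac{1}{T}\right)W(I)+\zeta.
\]
\end{lemma}

\begin{proof}Let $\Psi_{T}\subseteq\Psi$ be a $T^{-1}$-net for
$|\cdot|_{1}$ with $\ln|\Psi_{T}|\lesssim\ln T$. Moving $\psi$ to the nearest
point of $\Psi_{T}$ changes $w_{\psi}g-z_{\psi}$ by at most a constant times
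$U/T$. Hence, it changes $Z_{I}$ by at most a constant times $W(I)/T$, and we
can restrict attention to $\psi\in\Psi_{T}$.

Fix the sample path, $\psi\in\Psi_{T}$ and $g=X'b\in\mathcal{G}_{s}$, and put
$f=w_{\psi}g-z_{\psi}$. Note that $|b|_{1}\le\min\{B,Gs\}=GA_{s}$. Draw
independent indices $i_{1},\dots,i_{m}$, each equal to $j\ge1$ with
probability $b_{j}/(GA_{s})$ and to $0$ otherwise. Denote expectation over
the indices by $\E^{*}$. With $X_{0}=0$, let
\[
\gamma=\frac{GA_{s}}{m}\sum_{n=1}^{m}X_{i_{n}},\qquad
\bar{f}=w_{\psi}\min\{\gamma,2G\}-z_{\psi}.
\]
Then, $\gamma=X'\bar{b}$ for some $\bar{b}\in\mathcal{B}_{s,m}$, and
$\E^{*}\gamma=g$. Since $X_{j}^{2}\le X_{j}$ and $g\le G$, at every
$t\in(0,T]$ we have
\[
\E^{*}(\gamma-g)^{2}\le\frac{GA_{s}}{m}\,g\le\frac{G^{2}A_{s}}{m},\qquad
(\gamma-2G)_{+}\le(\gamma-g-G)_{+}\le\frac{(\gamma-g)^{2}}{4G}.
\]
Now, $f=\E^{*}\bar{f}+w_{\psi}\E^{*}(\gamma-2G)_{+}$. The last term is
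nonnegative, so its integral against $dM$ is at most its integral against
$dN$. Also, $\bar{f}^{2}\le2f^{2}+2w_{\psi}^{2}(\gamma-g)^{2}$. These remarks
give, for a constant $C\lesssim1$,
\[
Z_{I}(f)\le\E^{*}Y(\bar{f})+C\frac{A_{s}}{m}W(I),\qquad\text{where }
Y(\bar{f})=4\int_{I}\bar{f}\,dM-\frac{1}{2}\int_{I}\bar{f}^{2}d\mu.
\]
Moreover, $\E^{*}Y(\bar{f})\le Y_{\max}$, where $Y_{\max}$ is the maximum of
$Y(w_{\psi}\min\{X'\bar{b},2G\}-z_{\psi})$ over
$(\psi,\bar{b})\in\Psi_{T}\times\mathcal{B}_{s,m}$.

This index set is not random, and each of the corresponding processes
$\bar{f}$ is predictable. On $I$ we have $|\bar{f}|\le C_{1}u$ and
$\lambda_{0}\le C_{1}u$ for a constant $C_{1}\lesssim1$. Put
$\tau=1/(32C_{1}u)$ and $\phi=4\tau\bar{f}1_{I}$. Then, $|\phi|\le1$ and
\[
(e^{\phi}-1-\phi)\lambda_{0}\le\phi^{2}\lambda_{0}\le\tfrac{1}{2}\tau\bar{f}^{2}1_{I}.
\]
By (\ref{EQ_super}), $\E e^{\tau Y(\bar{f})}\le1$, and so
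$\E e^{\tau Y_{\max}}\le|\Psi_{T}|e^{H(s,m)}$. Define
\[
\zeta=\Big(Y_{\max}-\tau^{-1}\big[\ln|\Psi_{T}|+H(s,m)+2\ln K\big]\Big)_{+}.
\]
Since $y_{+}\le e^{y}$, we have $\E\zeta\le\tau^{-1}K^{-2}$, and the lemma
follows.
\end{proof}

\medskip

We now add up over the levels of $U$. High levels are noisy, but they occupy
little time, so a coarse grid is enough for them.

\begin{lemma}\label{Lemma_offset}Suppose that the Regularity Conditions and
(\ref{EQ_envelope}) hold. There are a constant $C_{2}\lesssim1$ and a random
variable $\bar{\zeta}\ge0$ with $\E\bar{\zeta}\lesssim\ln T$ such that
\[
S_{s}((0,T])\le C_{2}\Xi Tr_{s}+\bar{\zeta},\qquad s=1,\dots,K.
\]
\end{lemma}

\begin{proof}Fix $s$. Suppose first that $k<s$ and $A>k+1$. Then, $A_{k}=k$
and $T=xD<4D$ by (\ref{EQ_four}), so the bound follows from
(\ref{EQ_crude}). In the remaining cases either $k=s$ or $A\le2k$. Therefore,
$A_{s}\le2A_{k}$, that is,
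\begin{equation}
A_{s}T\le2xkD.\label{EQ_AT}
\end{equation}

Let $J=\lfloor\log_{4}k\rfloor$ and $u_{j}=2^{j+1}\ell/\theta$. Partition
$(0,T]$ into the predictable sets
\[
I_{0}=\{U\le u_{0}\},\qquad I_{j}=\{u_{j-1}<U\le u_{j}\}\ \ (1\le j\le J),\qquad
I_{J+1}=\{U>u_{J}\}.
\]
On $\{U>u_{j}\}$ we have
$U^{2}\lesssim e^{\theta U/2}\le e^{-2^{j}\ell}e^{\theta U}$. Since
$\ell\ge1$ and $e^{-\ell}\le1/x$,
\begin{equation}
W(I_{j+1})\lesssim x^{-1}e^{-2^{j}}T\Xi,\qquad0\le j\le J.\label{EQ_W}
\end{equation}
For $0\le j\le J$, apply Lemma \ref{Lemma_layer} to $I_{j}$ with $u=u_{j}$
and $m=m_{j}$, where
\[
m_{0}=\lceil kx\rceil,\qquad m_{j}=\lfloor k4^{-j}\rfloor\ge k4^{-j}/2\quad(1\le j\le J).
\]
Call the resulting random variables $\zeta_{s,j}$. We bound the other terms
one at a time.

Consider $I_{0}$. By (\ref{EQ_crude}) and (\ref{EQ_AT}),
$A_{s}W(I_{0})/m_{0}\lesssim D\Xi$. If $k=s$, the second bound in
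(\ref{EQ_entropy}) gives $H(s,m_{0})\le D+k\ln(2e+ex)$. If $k<s$, then
$k\le m_{0}\le4k$ by (\ref{EQ_four}), and the first bound gives
$H(s,m_{0})\le4k\ln(2eK/k)\le8D$. In both cases,
$u_{0}H(s,m_{0})\lesssim\ell(D+k\ell)=Tr_{s}$.

Consider $I_{j}$ for $1\le j\le J$. The first bound in (\ref{EQ_entropy})
gives $H(s,m_{j})\le k4^{-j}\ln(4^{j+1}eK/k)$. Together with (\ref{EQ_AT})
and (\ref{EQ_W}), this yields
\[
u_{j}H(s,m_{j})\lesssim(j+1)2^{-j}\ell D,\qquad
\frac{A_{s}}{m_{j}}W(I_{j})\lesssim4^{j}e^{-2^{j-1}}D\Xi.
\]
The sums of these terms over $j$ are at most a constant times $\ell D\Xi$.

Next, $\sum_{j\le J}u_{j}\lesssim\ell\sqrt{k}$, so that
$\sum_{j\le J}u_{j}\ln(TK)\lesssim Tr_{s}$ by (\ref{EQ_logs}). Also,
$\sum_{j\le J}W(I_{j})/T\lesssim\Xi$.

On $I_{J+1}$ we use (\ref{EQ_crude}) and (\ref{EQ_W}). Since $T/x\le kD$ and
$2^{J}>\sqrt{k}/2$,
\[
S_{s}(I_{J+1})\lesssim ke^{-\sqrt{k}/2}D\Xi\lesssim D\Xi.
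\]
By subadditivity and $\Xi\ge1$, we have shown that
$S_{s}((0,T])\lesssim\Xi Tr_{s}+\sum_{j}\zeta_{s,j}$. Let $\bar{\zeta}$ be
the corresponding constant multiple of $\sum_{s}\sum_{j}\zeta_{s,j}$. Since
$\ell\le\ln(e+T)$ and $k\le K$, we have
$\E\bar{\zeta}\lesssim K\cdot\sqrt{K}\ln(e+T)\cdot K^{-2}\lesssim\ln T$.
\end{proof}

\medskip

To prove the theorem, take $w_{\psi}=h_{\psi}$ and $z_{\psi}=\lambda_{0}$,
and write $Z=Z_{(0,T]}$. For $f=hg-\lambda_{0}$, expanding the square gives
\begin{equation}
T[Q_{T}(h,g)-Q_{T}(h_{0},g_{0})]=\int_{0}^{T}f^{2}d\mu-2\int_{0}^{T}f\,dM
=\frac{1}{2}\left[T\|f\|_{T}^{2}-Z(f)\right].\label{EQ_basic}
\end{equation}

\paragraph{Proof of Point 1.}

At $(\tilde{h}_{s},\tilde{g}_{s})$ the left hand side of (\ref{EQ_basic}) is
not positive. Hence,
$T\|\tilde{h}_{s}\tilde{g}_{s}-\lambda_{0}\|_{T}^{2}\le S_{s}((0,T])$. Take
expectations and use Lemmas \ref{Lemma_moments} and \ref{Lemma_offset},
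recalling that $\ln T\lesssim Tr_{s}$.

\paragraph{Proof of Point 2.}

Compare the value of (\ref{EQ_penalized}) at $(\hat{s},\hat{h},\hat{g})$ with
its value at $(s,h_{0},g_{0})$. By (\ref{EQ_basic}) and Lemma
\ref{Lemma_offset}, applied to $\hat{s}$,
\[
T\|\hat{h}\hat{g}-\lambda_{0}\|_{T}^{2}
\le C_{2}\Xi Tr_{\hat{s}}+\bar{\zeta}+2\Gamma\Xi T(r_{s}-r_{\hat{s}}).
\]
For $\Gamma\ge\Gamma_{0}:=\max\{1,C_{2}/2\}$, this is at most
$2\Gamma\Xi Tr_{s}+\bar{\zeta}$. Take expectations as in Point 1.

\subsection{Proof of Corollary \ref{Corollary_rates}}

For Point 1, $A=1$ and $x_{K}=T/K^{2}$. If $K\le\sqrt{T}$, then $k=D=K$ and
the claim follows from (\ref{EQ_rate}). Otherwise, $k<K$ and $1\le x<4$ by
(\ref{EQ_four}). With $y=\ln(eK/k)$, this reads $T/4<k^{2}y\le T$. Hence,
$r_{K}\asymp ky/T\asymp\sqrt{y/T}$. The same two inequalities give
\[
\ln(eK/\sqrt{T})\le y\le\ln(2eK/\sqrt{T})+\tfrac{1}{2}\ln y.
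\]
Since $\ln y\le y$, we obtain $y\asymp\ln(eK/\sqrt{T})$.

For Point 2, we have
$Tr_{s}\le2D\ell^{2}\lesssim D\sqrt{x}=\sqrt{A_{k}T\ln(eK/k)}$, and
$A_{k}\le B/G$. The other bound follows from $\ell\le\ln(e+T)$,
$D\le s\ln(eK)$ and $k\le s$. For Point 3, $A_{K}=D_{K}=K$, so that
$x_{K}=T/K\ge1$ and $k=K$.

\subsection{Proof of Theorem \ref{Theorem_lower}}

We construct many coefficient vectors that can only be told apart just after
a burst of events. We then add a covariate whose own model has the same law
as the mixture of the others.

\paragraph{The coefficients.}

Define
\[
p=\max\{1,k-2\},\quad K_{1}=\left\lfloor\frac{K-2}{p}\right\rfloor,\quad
J=\lfloor\min\{A,p\}\rfloor,\quad q=\lceil16x^{1/4}\rceil,\quad\beta=\frac{GJ}{4p}.
\]
Then, $k/3\le p\le k$, $p\le\min\{s-1,K-2\}$, $K_{1}\ge\max\{1,K/(6k)\}$ and
$J\ge\max\{1,A_{k}/6\}$. Take $p$ disjoint blocks of $K_{1}$ indices from
$\{2,\dots,K-1\}$. Distribute the blocks among $J$ groups, with at most
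$2p/J$ blocks in each group.

Consider the vectors $b$ of the following form. The first entry is $G/2$. In
each block exactly one entry is nonzero, and its value is in
$\{\beta/q,2\beta/q,\dots,\beta\}$. All other entries are zero. These vectors
lie in $[0,G]^{K}$, and they satisfy $|b|_{0}\le s$ and
$|b|_{1}\le G/2+GJ/4\le B$. The entries in any one group sum to at most
$G/2$.

There are $(K_{1}q)^{p}$ such vectors. At most $2^{p}(K_{1}q)^{p/2}$ of them
differ from a given one in fewer than $p/2$ blocks. Since $K_{1}q\ge16$, the
greedy Gilbert--Varshamov construction gives a set $\Theta_{0}$ of at least
$(K_{1}q)^{p/4}$ vectors, any two of which differ in at least $p/2$ blocks.
Using $K_{1}q\ge(8/3)(K/k)x^{1/4}$, we obtain
\begin{equation}
\ln|\Theta_{0}|\gtrsim D+k\ell,\qquad
|b-\tilde{b}|_{2}^{2}\ge\frac{p\beta^{2}}{2q^{2}}\quad\text{for distinct }b,\tilde{b}\in\Theta_{0}.
\label{EQ_code}
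\end{equation}

\paragraph{The first $K-1$ covariates.}

For an index $j$ in group $i\in\{1,\dots,J\}$, and for $v\in(0,1]$, put
\[
\xi_{j}(v)=\tfrac{1}{2}\left[1+\cos(2\pi jJv)\right]1_{\{(i-1)/J<v\le i/J\}}.
\]
Put $\xi_{j}=0$ if $j$ is in no block. On each interval $((i-1)/J,i/J]$, the
cosines are orthogonal to each other and to the constant. Hence, for distinct
$b,\tilde{b}\in\Theta_{0}$,
\begin{equation}
\int_{0}^{1}\Big[\sum_{j}(b_{j}-\tilde{b}_{j})\xi_{j}\Big]^{2}d\mu
\ge\frac{|b-\tilde{b}|_{2}^{2}}{8J}\ge\frac{G^{2}J}{256\,pq^{2}}
\gtrsim\frac{A_{k}}{k\sqrt{x}}.\label{EQ_pattern}
\end{equation}

Let
\[
\kappa=\frac{G}{2}\min\{\underline{c},e^{-\bar{a}}\},\qquad
\nu=1-\ln(1-e^{-\kappa}),\qquad u=1+\left\lfloor\frac{\ln x}{4\nu}\right\rfloor,
\]
so that $u\asymp\ell$. For $0\le i<\lfloor T/2\rfloor$, call the window
$(2i,2i+2]$ busy if $N$ has at least $u$ points in $(2i,2i+1]$. Let $I$ be
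the union of the second halves $(2i+1,2i+2]$ of the busy windows. Since
$d_{0,1}=1$,
\begin{equation}
h_{0}\ge ue^{-2\bar{a}}\quad\text{on }I.\label{EQ_high}
\end{equation}
Set $X_{1}=1$. For $2\le j\le K-1$, set $X_{j}(t)=\xi_{j}(t-2i-1)$ if
$t\in(2i+1,2i+2]\subseteq I$, and $X_{j}(t)=0$ if $t\notin I$. These
processes are adapted, left continuous and $[0,1]$ valued. For
$b\in\Theta_{0}$, put $g_{b}=\sum_{j<K}b_{j}X_{j}$ and
$\lambda_{b}=h_{0}g_{b}$. At most one group is nonzero at any time.
Therefore, $G/2\le g_{b}\le G$ everywhere, and $g_{b}=G/2$ outside $I$.

We work on the space of point patterns on $(0,T]$, with its natural
filtration. There, a positive predictable $\lambda$ bounded by a constant
times $1+N((0,t))$ is the intensity of a unique nonexplosive law. Its density
with respect to the unit Poisson law is $\mathcal{L}(T)$, where
$\mathcal{L}(t)=\exp\{\int_{0}^{t}\ln\lambda\,dN-\int_{0}^{t}(\lambda-1)d\mu\}$
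(Daley and Vere-Jones, 2003, Section 7.2). Denote the law and the density
process for $\lambda_{b}$ by $P_{b}$ and $\mathcal{L}_{b}$.

\paragraph{The number of busy windows.}

Within $(2i,2i+1]$, once $j-1$ events have occurred in that interval,
$\lambda_{b}$ is at least $\kappa j$. The window is busy if each of the first
$u$ waiting times after $2i$ is at most $1/u$. Given $\mathcal{F}_{2i}$, this
has probability at least
\[
\prod_{j=1}^{u}\left(1-e^{-\kappa j/u}\right)\ge(1-e^{-\kappa})^{u}\,\frac{u!}{u^{u}}\ge e^{-\nu u},
\]
by concavity of $y\mapsto1-e^{-\kappa y}$. Hence, the number of busy windows
stochastically dominates a binomial variable with mean
\[
n:=\lfloor T/2\rfloor e^{-\nu u}\gtrsim Tx^{-1/4}\ge T^{3/4}.
\]
Let $\mathcal{E}$ be the event that at least $n/2$ windows are busy. By
Chebyshev's inequality, $P_{b}(\mathcal{E}^{c})\le4/n\le1/8$ if $T_{*}$ is
large enough.

We have
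$(\sqrt{\lambda_{b}}-\sqrt{\lambda_{\tilde{b}}})^{2}\ge\underline{c}(g_{b}-g_{\tilde{b}})^{2}/(4G)$.
Hence, on $\mathcal{E}$, (\ref{EQ_pattern}) gives, for distinct
$b,\tilde{b}\in\Theta_{0}$,
\begin{equation}
\Lambda(b,\tilde{b}):=\int_{0}^{T}\Big(\sqrt{\lambda_{b}}-\sqrt{\lambda_{\tilde{b}}}\Big)^{2}d\mu
\gtrsim\frac{A_{k}T}{kx^{3/4}}=Dx^{1/4}\gtrsim D+k\ell.\label{EQ_hellinger}
\end{equation}
Recall that $D+k\ell\gtrsim\ln T$. By (\ref{EQ_code}) and
(\ref{EQ_hellinger}), for $T_{*}$ large enough we can choose a nonrandom
subset $\Theta\subseteq\Theta_{0}$ whose cardinality $R$ satisfies
\begin{equation}
R\ge16,\qquad\ln R\gtrsim D+k\ell,\qquad
\Lambda(b,\tilde{b})\ge4\ln R\ \text{ on }\mathcal{E}\text{ for distinct }b,\tilde{b}\in\Theta.
\label{EQ_R}
\end{equation}

\paragraph{The last covariate.}

Define
\[
\bar{g}(t)=\frac{\sum_{b\in\Theta}\mathcal{L}_{b}(t-)g_{b}(t)}{\sum_{b\in\Theta}\mathcal{L}_{b}(t-)},
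\qquad X_{K}=\frac{\bar{g}}{G},\qquad b^{*}=(0,\dots,0,G)',
\]
and $\mathcal{B}=\Theta\cup\{b^{*}\}$. There is no circularity, because the
vectors in $\Theta$ have last entry zero. The process $X_{K}$ is adapted,
left continuous and $[1/2,1]$ valued. Hence, Point 1 of the theorem holds.

The intensity under $b^{*}$ is $\bar{\lambda}=h_{0}\bar{g}$. Let
$\bar{\mathcal{L}}=R^{-1}\sum_{b\in\Theta}\mathcal{L}_{b}$. This process
starts at one. Between events its logarithm has derivative $1-\bar{\lambda}$
almost everywhere, and at an event it is multiplied by $\bar{\lambda}$.
Therefore, it is the density process for $\bar{\lambda}$, which means that
\begin{equation}
P_{b^{*}}=\frac{1}{R}\sum_{b\in\Theta}P_{b}.\label{EQ_mixture}
\end{equation}
This is an instance of the classical innovation theorem.

\paragraph{The distance between $\lambda_{b}$ and $\bar{\lambda}$.}

Fix $b\in\Theta$, let $\E_{b}$ be expectation under $P_{b}$, and evaluate all
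densities at $T$. Apply (\ref{EQ_super}) with
$\phi=\frac{1}{2}\ln(\lambda_{\tilde{b}}/\lambda_{b})$ and with
$\phi=\ln(\lambda_{b}/\bar{\lambda})$. Both are bounded by $\ln2$ in absolute
value. After rearranging, we obtain
\begin{equation}
\E_{b}\left[\sqrt{\frac{\mathcal{L}_{\tilde{b}}}{\mathcal{L}_{b}}}\,e^{\Lambda(b,\tilde{b})/2}\right]\le1,
\qquad
\E_{b}\left[\frac{\mathcal{L}_{b}}{\bar{\mathcal{L}}}\,e^{-\chi_{b}}\right]\le1,
\qquad\text{where }\chi_{b}=\int_{0}^{T}\frac{(\lambda_{b}-\bar{\lambda})^{2}}{\bar{\lambda}}d\mu.
\label{EQ_two}
\end{equation}
Let $V=\sum_{\tilde{b}\in\Theta\setminus\{b\}}\sqrt{\mathcal{L}_{\tilde{b}}/\mathcal{L}_{b}}$.
The first inequality and (\ref{EQ_R}) give $\E_{b}[V1_{\mathcal{E}}]\le1/R$,
so that $P_{b}(V\ge1)\le1/8+1/16$. When $V<1$, we have
$\sum_{\tilde{b}\ne b}\mathcal{L}_{\tilde{b}}/\mathcal{L}_{b}\le V^{2}<1$, and
so $\mathcal{L}_{b}/\bar{\mathcal{L}}\ge R/2$. By the second inequality in
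(\ref{EQ_two}) and Markov's inequality,
$\chi_{b}\ge\ln(\mathcal{L}_{b}/\bar{\mathcal{L}})-\frac{1}{2}\ln R$ outside
an event of probability at most $R^{-1/2}\le1/4$. Hence, with
$P_{b}$-probability at least $1/2$,
\[
\chi_{b}\ge\tfrac{1}{2}\ln R-\ln2\ge\tfrac{1}{4}\ln R.
\]
Outside $I$ we have $\lambda_{b}=\bar{\lambda}$. On $I$ we have
$\bar{\lambda}\gtrsim u\gtrsim\ell$ by (\ref{EQ_high}). Therefore,
$T\|\lambda_{b}-\bar{\lambda}\|_{T}^{2}\gtrsim\ell\chi_{b}$. By (\ref{EQ_R})
and (\ref{EQ_rate}), there is $c_{*}\gtrsim1$ such that
\begin{equation}
P_{b}\left(\|\lambda_{b}-\bar{\lambda}\|_{T}^{2}\ge4c_{*}r_{s}\right)\ge\frac{1}{2}
\qquad\text{for all }b\in\Theta.\label{EQ_far}
\end{equation}

\paragraph{Proof of Point 2.}

Since $X$ is a fixed function of $N$, so is any estimator $\hat{\lambda}$. On
the event in (\ref{EQ_far}), the triangle inequality shows that
$\hat{\lambda}$ is at squared distance at least $c_{*}r_{s}$ from
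$\lambda_{b}$ or from $\bar{\lambda}$. Averaging over $b\in\Theta$ and using
(\ref{EQ_mixture}),
\[
\frac{1}{2}\le\frac{1}{R}\sum_{b\in\Theta}P_{b}\left(\|\hat{\lambda}-\lambda_{b}\|_{T}^{2}\ge c_{*}r_{s}\right)
+P_{b^{*}}\left(\|\hat{\lambda}-\bar{\lambda}\|_{T}^{2}\ge c_{*}r_{s}\right).
\]
One of the two terms on the right is at least $1/4$, which proves the
theorem.

\subsection{Proof of Theorem \ref{Theorem_deterministic}}

Let $\varphi_{1},\dots,\varphi_{n}$, $n\le K$, be linear combinations of the
covariates that form an orthonormal basis of their span in $L_{2}(0,T]$.
Outside a nonrandom Lebesgue null set, which almost surely contains no event,
$\tilde{g}-g_{0}=\sum_{i}\beta_{i}\varphi_{i}$ for some random vector
$\beta$. Put $f=h_{0}(\tilde{g}-g_{0})$. Since $h_{0}\ge\underline{c}$, we
have $\underline{c}^{2}|\beta|_{2}^{2}\le\int_{0}^{T}f^{2}d\mu$. By
(\ref{EQ_basic}),
$\int_{0}^{T}f^{2}d\mu\le2\sum_{i}\beta_{i}\int_{0}^{T}h_{0}\varphi_{i}dM$.
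The Cauchy--Schwarz inequality and the martingale isometry then give
\[
\E\int_{0}^{T}f^{2}d\mu
\le\frac{4}{\underline{c}^{2}}\sum_{i=1}^{n}\E\left(\int_{0}^{T}h_{0}\varphi_{i}dM\right)^{2}
=\frac{4}{\underline{c}^{2}}\sum_{i=1}^{n}\int_{0}^{T}\varphi_{i}^{2}\,\E[h_{0}^{2}\lambda_{0}]d\mu
\lesssim K.
\]
The last step uses $h_{0}^{2}\lambda_{0}\lesssim U^{3}$ and Lemma
\ref{Lemma_moments}.

\subsection{Proof of Theorem \ref{Theorem_surrogate}}

Let $\delta=\hat{g}^{h}-g_{0}$. Expanding
$R_{T}(\hat{g}^{h};h)\le R_{T}(g_{0};h)$ gives
\[
\int_{0}^{T}\delta^{2}d\mu\le2\int_{0}^{T}\frac{\delta}{h}\,dM
+2\int_{0}^{T}\delta\,\frac{(h_{0}-h)g_{0}}{h}\,d\mu.
\]
The last term is at most
$\frac{1}{2}T\|\delta\|_{T}^{2}+2\underline{c}^{-2}T\|(h-h_{0})g_{0}\|_{T}^{2}$.
Rearranging,
\[
T\|\delta\|_{T}^{2}\le\left[8\int_{0}^{T}\frac{\delta}{h}\,dM-\int_{0}^{T}\delta^{2}d\mu\right]
+8\underline{c}^{-2}T\|(h-h_{0})g_{0}\|_{T}^{2}.
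\]
Since $\delta^{2}\ge\underline{c}^{2}(\delta/h)^{2}$, the bracket is at most
$4\underline{c}^{-2}Z_{(0,T]}(\underline{c}^{2}\delta/(2h))$. The processes
$w_{\psi}=\underline{c}^{2}/(2h_{\psi})$ and $z_{\psi}=w_{\psi}g_{0}$ satisfy
(\ref{EQ_envelope}), because $h_{\psi}\ge\underline{c}$ and
$|h_{\psi}^{-1}-h_{\tilde{\psi}}^{-1}|\le\underline{c}^{-2}|h_{\psi}-h_{\tilde{\psi}}|$.
By Lemma \ref{Lemma_offset} for this choice, the claimed inequality holds
with $\epsilon_{T}=4\underline{c}^{-2}(C_{2}\Xi r_{s}+\bar{\zeta}/T)$. By
Lemma \ref{Lemma_moments} and $\ln T\lesssim Tr_{s}$, we have
$\E\epsilon_{T}\lesssim r_{s}$.

\end{document}
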